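# When the Treespace Fréchet Function Determines the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space the Fréchet function of a sample records only its size, mean and variance. We ask what it records in the Billera–Holmes–Vogtmann space of phylogenetic trees with $r+1$ leaves. Typically it records the whole sample: for $r\ge 4$, any sample of fully resolved trees, no two of which have proportional multisets of edge lengths, is determined by its Fréchet function. More generally, apart from an unavoidable freedom to rescale trees, the directional derivatives at the star tree separate any two samples of fully resolved trees that together use fewer than $2^{(r-2)/5}$ topologies. The exponential order is correct, since we construct disjoint samples with identical Fréchet functions on fewer than $4^r$ topologies. The proofs rest on a formula for the highest mixed derivative of the Fréchet function and on a decomposition of squared distance over contractions.

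## 1. Introduction

The treespace of Billera, Holmes and Vogtmann [2] is a standard setting for statistics on phylogenetic and anatomical trees. The Fréchet function of a sample is the sum of squared distances to the data trees, and its minimizer is the Fréchet mean. Skwerer, Provan and Marron [15] computed the directional derivatives and the Hessian of this function in order to certify optimality within an orthant. They observed that its algebraic form changes across walls whose positions depend on the data.

For optimization these walls are an obstacle, but they also carry information about the data. This paper studies the resulting inverse problem: *can two different samples of trees have the same Fréchet function?*

The difficulty is cancellation. The walls produced by one tree can be erased by trees of other topologies, and this can happen in every orthant at once.

Our main results are (1) an identification theorem, which shows that complete cancellation requires exponentially many topologies, all carrying the same edge lengths up to order and scale, and (2) a contraction theorem, which yields samples where complete cancellation occurs. Together they show that the least number of topologies needed is $2^{\Theta(r)}$.

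Sec. 2 gives background, and Sec. 3 discusses the problem and earlier work. The theorems are stated in Sec. 4. Sec. 5 gives methods for choosing an orthant from which a given tree can be detected. The differential analysis and the proofs of the theorems are in Sec. 6. Research directions are in Sec. 7.

## 2. Background

### 2.1. Phylogenetic trees and BHV treespace

Fix the leaf set $\{0,1,\dots,r\}$ with $r\ge4$. An *edge* is a partition of the leaves into two *sides*, each with at least two elements. A side with exactly two elements is a *cherry*. Two edges are *compatible* if a side of one is disjoint from a side of the other.

A tree $T$ consists of a set $E_T$ of pairwise compatible edges, its *topology*, and positive lengths $|e|_T$. We put $|e|_T=0$ for $e\notin E_T$. Lengths of leaf edges are omitted, since they only add a Euclidean factor. Write
$$\|A\|_T^2=\sum_{e\in A}|e|_T^2,\qquad \|T\|=\|E_T\|_T .$$
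For $S\subseteq E_T$, the *contraction* $T|_S$ keeps only the edges in $S$, with their lengths.

A topology is *fully resolved* if it has the maximum number $m=r-2$ of edges. Every edge outside a fully resolved topology is incompatible with some edge in it. A *flip*, or nearest neighbor interchange, replaces one edge of a fully resolved topology by one of the two other edges that complete the remaining $m-1$. These three alternatives are pairwise incompatible.

Treespace $\mathcal T_r$ has one Euclidean orthant for each topology, with the edge lengths as coordinates. It carries the path metric $d$. The origin $0$ is the *star tree*.

### 2.2. Treespace geodesics

For trees $X$ and $T$, let $G(X,T)$ be the bipartite graph on $E_X\sqcup E_T$ whose arcs join incompatible edges. A *support* consists of ordered partitions $A_1,\dots,A_k$ and $B_1,\dots,B_k$ of the non-isolated vertices in $E_X$ and $E_T$, respectively. Norms of the $A_l$ are taken in $X$, and norms of the $B_l$ in $T$. A support is *valid* if:

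- **(P1)** $A_i$ is compatible with $B_j$ whenever $i>j$.
- **(P2)** The ratios $\|A_l\|/\|B_l\|$ are nondecreasing in $l$.
- **(P3)** For each $l$, every vertex cover $A'\cup B'$ of the subgraph on $A_l\cup B_l$ satisfies $\|A'\|^2/\|A_l\|^2+\|B'\|^2/\|B_l\|^2\ge1$.

This is the vertex cover form of (P3) from [14, Sec. 3].

**Theorem 2.1** (Owen and Provan [14]). *A valid support exists, and for every valid support*
$$d(X,T)^2=\|X\|^2+\|T\|^2-2\sum_e|e|_X|e|_T+2\sum_{l=1}^k\|A_l\|\,\|B_l\|. \tag{1}$$

For fixed $T$ and $E_X$, conditions (P2) and (P3) are homogeneous linear inequalities in the squared lengths $|e|_X^2$. This is the basis of the vistal subdivision of Miller, Owen and Provan [13].

### 2.3. The Fréchet function

A *sample* is a finite multiset $T^1,\dots,T^n$ in $\mathcal T_r$. Its Fréchet function is $F(X)=\sum_i d(X,T^i)^2$. As in [15], $F'(X,Y)$ is the derivative of $F$ at $X$ along the geodesic to $Y$, parameterized by $[0,1]$.

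Rescaling either tree preserves the validity of a support. Hence (1) gives
$$F(X)=n\|X\|^2+F'(0,X)+\sum_{i=1}^n\|T^i\|^2, \tag{2}$$
where $F'(0,\cdot)$ is positively homogeneous. Knowing $F$ is therefore equivalent to knowing $n$, $\sum_i\|T^i\|^2$, and the directional derivatives at the star tree.

## 3. Problem Discussion

One loss of information is unavoidable. The last two terms of (1) are positively homogeneous in $T$, so $F'(0,\cdot)$ depends on the sample only through its *ray masses*
$$\mu(U)=\sum_{i:\ T^i=\|T^i\|U}\|T^i\|,\qquad \|U\|=1 .$$
For example, $\{T,3T\}$ and $\{2T,2T\}$ have the same derivatives at the star tree. The question is whether anything beyond this is lost.

Recovering a measure from integrals of powers of the distance is a classical problem. Koldobskii [7] studied it in Banach spaces, and Lyons [12] studied the first power in metric spaces of negative type. In Euclidean space the second power loses nearly everything, which led Díaz Martínez, Lee, Kim and Mio [4] to replace the metric by a diffusion distance.

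In treespace, Lammers, Van, Nye and Huckemann [9] proposed comparing samples through the directional derivatives of their Fréchet functions at an unresolved mean. Lammers, Nye and Huckemann [8] developed two-sample tests for this setting and applied them to data whose mean is the star tree. Our question asks which differences between samples such derivatives can detect. We know of no earlier identification theorem for the treespace Fréchet function, nor of an earlier counterexample with fully resolved trees.

Several of our tools have precedents. Discarding cones that contain lines, as in Lem. 6.5, is the idea behind the Lawrence–Khovanskii–Pukhlikov valuation [1]. Lem. 6.6 restates the Owen–Provan conditions as a parametric cover problem, a viewpoint also used by Hirai [6]. Lem. 6.7 is a numerical relative of the expansions of polymatroids over chains of sets due to Derksen and Fink [3].

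## 4. Identification and Contraction Theorems

### 4.1. Identification theorem

The *spectrum* of a tree $T\ne0$ is the multiset $\{|e|_T/\|T\|:e\in E_T\}$. It does not record which edge has which length. Put
$$\kappa_r=\max\{3,\ 2^{\lceil (r-2)/5\rceil}\}.$$

**Theorem 4.1** (Identification Theorem). *Let two samples in $\mathcal T_r$, with ray masses $\mu$ and $\tilde\mu$, have the same directional derivatives at the star tree. Suppose $\mu(U)\ne\tilde\mu(U)$ for some fully resolved unit tree $U$. Then the unit trees that have the spectrum of $U$, and at which $\mu$ and $\tilde\mu$ differ, have at least $\kappa_r$ distinct topologies.*

The samples may have any sizes and may contain unresolved trees. The proof applies unchanged to weighted samples.

**Corollary 4.2.**

(a) *Suppose two samples of fully resolved trees together use fewer than $\kappa_r$ topologies. They have the same directional derivatives at the star tree if and only if they have the same ray masses.*

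(b) *Let $T^1,\dots,T^n$ be fully resolved, with pairwise distinct spectra. No other sample in $\mathcal T_r$ has the same Fréchet function.*

For every $n$ and every choice of fully resolved topologies, the hypothesis of (b) holds for Lebesgue almost all edge lengths. Nothing is assumed about the competing sample.

There is also a version at an arbitrary unresolved tree $X$, such as an unresolved mean. Let $v$ be a vertex of $X$ of degree $\rho+1\ge5$. The edges that divide the branches at $v$ into two groups, each with at least two branches, are the edges of a copy of $\mathcal T_\rho$. Let $T_v\in\mathcal T_\rho$ consist of the edges of $T$ of this kind.

**Corollary 4.3.** *If two samples have the same directional derivatives at $X$, then the samples obtained by replacing each $T$ by $T_v$ have the same directional derivatives at the star tree of $\mathcal T_\rho$. Hence Thm. 4.1 applies to them, with bound $\kappa_\rho$.*

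### 4.2. Contraction theorem

The *deck* of a sample is the multiset of pairs $(T^i|_S,\|T^i\|)$, over all $i$ and all proper subsets $S\subsetneq E_{T^i}$.

**Theorem 4.4** (Contraction Theorem). *Two samples of fully resolved trees with the same deck have the same Fréchet function on all of $\mathcal T_r$.*

### 4.3. Indistinguishable samples

Fix positive lengths $\ell_1,\dots,\ell_m$. For a permutation $\pi$ of $\{1,\dots,r-1\}$, let $T_\pi$ be the caterpillar whose $j$th edge has the side $\{0,\pi(1),\dots,\pi(j)\}$ and length $\ell_j$.

**Theorem 4.5.** *Let $r\ge4$.*

(a) *The samples $\{T_\pi:\pi\text{ even}\}$ and $\{T_\pi:\pi\text{ odd}\}$ have no topology in common, and have the same Fréchet function.*

(b) *There are two disjoint nonempty samples of fully resolved unit trees that have the same Fréchet function and together use only $\frac1r\binom{2r-2}{r-1}<4^r$ topologies.*

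For $r=4$, part (a) gives the following two samples. Each tree is listed by its two cherries, whose edges have lengths $\ell_1$ and $\ell_2$.

| | first tree | second tree | third tree |
|---|---|---|---|
| even | $\{0,1\},\{3,4\}$ | $\{0,2\},\{1,4\}$ | $\{0,3\},\{2,4\}$ |
| odd | $\{0,1\},\{2,4\}$ | $\{0,2\},\{3,4\}$ | $\{0,3\},\{1,4\}$ |

Let $M(r)$ be the least number of topologies used by two samples of fully resolved trees that have the same Fréchet function and different ray masses. Thms. 4.1 and 4.5 give
$$2^{(r-2)/5}\le M(r)<4^r .$$
The proofs of the results in this section are in Sec. 6.

## 5. Methods for choosing an orthant

All topologies in this section are fully resolved and have at least five leaves.

**Definition 5.1.** A topology $E$ is *opposite* to a topology $D$ if it is obtained from $D$ by flipping each edge of $D$ exactly once, in some order.

During such a sequence, call an edge *old* if it belongs to $D$ and has not yet been flipped. Any sequence of flips of old edges can be completed to give an opposite topology. In Sec. 6 we detect a data tree by examining $F$ on an opposite orthant.

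### 5.1. Sharing an edge with another topology

**Lemma 5.2.** *If $D\neq D'$, then some topology opposite to $D$ shares an edge with $D'$.*

*Proof.* Among the sides of edges in $D'\setminus D$, choose an inclusion-minimal one, $Z$. In $D'$ it is the union of two branches $P$ and $Q$ that meet at a vertex. By minimality, each of $P,Q$ is a single leaf or a side of an edge of $D$. In $D$ they are attached at different vertices, since $Z$ is not a side there.

Move $P$ along the path toward $Q$ by flipping the edges of this path in turn. The last flip creates the edge with side $Z$. Now flip the remaining old edges. ∎

### 5.2. Prescribing the cherries

Four distinct leaves $(z_1,z_2,z_3,z_4)$ are *admissible* in $D$ if one of the following holds.

- **(i)** The paths $z_1$–$z_2$ and $z_3$–$z_4$ are disjoint, and neither $\{z_1,z_2\}$ nor $\{z_3,z_4\}$ is a cherry.
- **(ii)** The set $\{z_1,z_4\}$ is a cherry, and $z_2,z_3$ lie in different branches at the far end of the edge that cuts off this cherry.

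**Lemma 5.3.** *If $(z_1,z_2,z_3,z_4)$ is admissible in $D$, then some topology opposite to $D$ has $\{z_1,z_2\}$ and $\{z_3,z_4\}$ as its only cherries.*

*Proof.* Describe a topology by the list of rooted subtrees that hang from the path from $z_1$ to $z_4$. We use two kinds of flip.

- A *swap* flips the path edge between two consecutive entries and exchanges those entries.
- An *unfolding* flips the root edge of an entry that is not a leaf. It replaces the entry by its two children, in either order.

In case (ii) the list has one entry, and $z_2,z_3$ lie in different children of it. Unfold until every entry is a leaf, always keeping $z_2$ in the first entry and $z_3$ in the last. Every edge is flipped once.

In case (i) the entry containing $z_2$ strictly precedes the entry containing $z_3$. Swap the former to the front and the latter to the back. These swaps use distinct old edges. Next unfold until every entry is a leaf, keeping $z_2$ first and $z_3$ last.

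All remaining old edges now lie on the path, and we swap once at each of them. Such a swap could move $z_2$ only if the edge with side $\{z_1,z_2\}$ were old, which (i) excludes. The same holds for $z_3$.

In both cases the result is a caterpillar with leaf order $z_1,z_2,\dots,z_3,z_4$. ∎

### 5.3. Avoiding a set of edges

**Lemma 5.4.** *Let $D$ have $r+1$ leaves, and let $S\subseteq D$ have $k<(r-2)/5$ elements. Then some admissible quadruple spans a subtree that contains no edge of $S$.*

*Proof.* Suppose not. Deleting $S$ from the underlying tree leaves $k+1$ components. Consider one that contains $t$ labeled leaves and is incident to $s$ edges of $S$. We claim that $t\le3+s$.

The claim is clear for $t\le3$. If $t=4$, the component is not the whole tree, so $s\ge1$.

Let $t\ge5$, and let $u$ be the number of cherries of $D$ in the component. If $t-u\ge4$, we can choose four of its leaves with no two forming a cherry. In a suitable order they satisfy (i). Therefore $t\le3+u$.

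Let $H$ be the subtree spanned by the $t$ leaves. For each of the $u$ cherries, consider the vertex at the far end of its edge. This vertex lies in $H$. Since (ii) fails, one of its branches contains none of the $t$ leaves. Two cherries cannot give the same vertex, because that would force $t=4$.

We thus obtain $u$ edge-disjoint branches hanging from $H$. Each leads to a leaf outside the component, so each contains an edge of $S$ incident to the component. Hence $u\le s$, which proves the claim.

Summing over the components gives $r+1\le3(k+1)+2k$. This contradicts $k<(r-2)/5$. ∎

## 6. Differential analysis of the inverse problem

Lem. 6.2 expresses the highest mixed derivative of $F$ through indicator functions of polytopes, one for each data tree. Lem. 6.3 shows that a jump of this sum selects the trees having a given cherry with a given length. Lems. 6.4 and 6.5 show that, on an opposite orthant, a tree can be canceled only by another topology with the same lengths. Lems. 6.6 and 6.7 prepare for the Contraction Theorem. The results of Sec. 4 are proved at the end of the section.

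**Definition 6.1.** Let $E$ be a fully resolved topology. For an edge $b$, let $N(b)$ be the set of edges of $E$ incompatible with $b$. For $A\subseteq E$, let $\Delta(A)\subset\mathbb R^E$ be the convex hull of the unit vectors indexed by $A$. The *shadow* of a tree $T\neq0$ is the Minkowski sum
$$P_E(T)=\sum_{b\in E_T}|b|_T^2\,\Delta(N(b)).$$

We write $\xi(A)=\sum_{a\in A}\xi_a$. The shadow lies in the hyperplane $\xi(E)=\|T\|^2$. It is empty exactly when $T$ shares an edge with $E$.

**Lemma 6.2.** *Let $x_1,\dots,x_m$ be the coordinates of $X$ in the open orthant of $E$, and put $\xi=(x_1^2,\dots,x_m^2)/\|X\|^2$. For $\xi$ outside a null subset of the simplex $\Delta(E)$,*
$$\frac{\partial^mF(X)}{\partial x_1\cdots\partial x_m}=2(-1)^{m-1}(2m-3)!!\,\frac{x_1\cdots x_m}{\|X\|^{2m-1}}\sum_U\mu(U)\,\mathbf 1_{P_E(U)}(\xi). \tag{3}$$

*Proof.* A star tree contributes $\|X\|^2$, whose mixed derivative vanishes because $m\ge2$. Consider a data tree $T=\|T\|U\ne0$. Away from finitely many hyperplanes through the origin in squared coordinates, the set of valid supports is locally constant. There we may differentiate (1) with the support held fixed.

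The mixed derivative annihilates every term except a term $2\|A_l\|\|B_l\|$ with $A_l=E$. If such a term occurs, then $k=1$ and $T$ shares no edge with $E$. Since $E$ is fully resolved, $B_1=E_T$. The term is then $2\|X\|\|T\|$, and its mixed derivative is $\|T\|$ times the prefactor in (3).

It remains to decide when the one-pair support $(E,E_T)$ is valid. Put $N(S)=\bigcup_{b\in S}N(b)$. Condition (P3) says that
$$\xi(N(S))\ge\|S\|_U^2\qquad\text{for all }S\subseteq E_T .$$
As $\xi>0$, these inequalities also exclude isolated vertices. By the supply and demand theorem [5], they hold exactly when the weights $|b|_U^2$ can be distributed over the sets $N(b)$ so that each $a\in E$ receives $\xi_a$. This is the condition $\xi\in P_E(U)$. ∎

Thus the highest mixed derivative measures the total norm of the data trees whose geodesics to $X$ pass through the star tree.

In the next three lemmas the leaf set is any set of at least five elements, and $m=|E|$. Let $c$ be a finitely supported real function on the trees of a fixed squared norm $\sigma>0$. Call $c$ *invisible from $E$* if
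$$\sum_Tc(T)\,\mathbf 1_{P_E(T)}=0\quad\text{almost everywhere on }\Pi=\{\xi:\xi(E)=\sigma\}.$$

Fix leaves $p,q$ and a number $0<s<\sigma$. If $T$ has the cherry $\{p,q\}$ with squared edge length $s$, let $T^*$ be obtained by replacing this cherry and its edge by a single leaf $*$. Put $c^*(T^*)=c(T)$. This defines $c^*$ on all trees of squared norm $\sigma-s$ on the smaller leaf set.

**Lemma 6.3.** *Suppose the smaller leaf set has at least five elements. Let $E^*$ be a fully resolved topology on it in which $*$ belongs to no cherry. There is a fully resolved topology $E$ with the same cherries as $E^*$ such that, whenever $c$ is invisible from $E$, the function $c^*$ is invisible from $E^*$.*

*Proof.* Let $J$ and $K$ be the leaf sets of the other two branches at the vertex adjacent to $*$. Both have at least two elements. Form $E$ by replacing $*$ with $p,q$ in every edge of $E^*$ and adding the edge
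$$a=(J\cup\{p\})\,|\,(K\cup\{q\}).$$
The cherries are unchanged. The set $E\setminus\{a\}$ is the disjoint union of the nonempty sets $E_J$ and $E_K$ of edges having a side inside $J$ and inside $K$, respectively.

Exactly two edges $b$ have $N(b)=\{a\}$, namely the two flips of $a$:
$$a'=(J\cup\{q\})\,|\,(K\cup\{p\}),\qquad a''=\{p,q\}\,|\,(J\cup K).$$
An edge $b$ compatible with $a$, or with $a'$, has a side disjoint from $K$ or a side disjoint from $J$. For such an edge,
$$N(b)\setminus\{a\}\subseteq E_J\quad\text{or}\quad N(b)\setminus\{a\}\subseteq E_K. \tag{4}$$

We compute jumps across the slice $\Pi_s=\{\xi\in\Pi:\xi_a=s\}$, which has dimension $m-2$. Let $P\subset\Pi$ be a polytope. Near almost every point of $\Pi_s$, the function $\mathbf 1_P$ is constant on each open side of $\Pi_s$. If $P$ is full-dimensional in $\Pi$, the jump in the direction of increasing $\xi_a$ is $+1$ on a facet where $\xi_a$ is minimal, and $-1$ on a facet where $\xi_a$ is maximal. In all other cases the jump is $0$.

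Let $P=P_E(T)$ be nonempty.

*The maximal face.* Here every $b\in E_T$ that is incompatible with $a$ places all its weight on $a$. The other edges satisfy (4). So $\xi_a$, $\xi(E_J)$ and $\xi(E_K)$ are constant on this face. Its dimension is at most $m-3$, and it produces no jump.

*The minimal face.* Here only edges with $N(b)=\{a\}$ place weight on $a$. Since $s>0$, this face lies in $\Pi_s$ exactly when $T$ contains $a'$ or $a''$ with squared length $s$. The tree cannot contain both.

If $T$ contains $a'$, all its other edges satisfy (4), and again the face has dimension at most $m-3$.

If $T$ contains $a''$ with squared length $s$, the face is $\{s\}\times P_{E^*}(T^*)$. When this face has dimension $m-2$, it differs from the maximal face. Then $P$ is full-dimensional and the face is a facet. Note also that for such $T$, the shadows $P_E(T)$ and $P_{E^*}(T^*)$ are either both empty or both nonempty.

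Consequently the jump of $\sum_Tc(T)\mathbf 1_{P_E(T)}$ equals $\sum_{T^*}c^*(T^*)\mathbf 1_{P_{E^*}(T^*)}$ almost everywhere on $\Pi_s$. If $c$ is invisible from $E$, this jump is zero. ∎

The following fact about splits is standard. We include a proof for completeness.

**Lemma 6.4.** *If fully resolved topologies $E$ and $D$ have no common edge, their incompatibility graph is connected.*

*Proof.* The graph has no isolated vertices. It therefore suffices to show that edges of $E$ that meet at a vertex of the tree lie in one component.

Suppose an edge $a\in E$ lies outside a component. Each member of that component then divides exactly one side of $a$, and members that divide different sides are compatible. By connectedness, all members divide the same side of $a$.

Now suppose the claim fails at a vertex with branches $P,Q,R$. Two or three edges of $E$ meet there. We may assume that $a=P\,|\,(Q\cup R)$ shares its component with none of the others, and that $a'=Q\,|\,(P\cup R)$ is another of them.

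Choose $b,b'\in D$ incompatible with $a,a'$, respectively. By the preceding observation, $b$ divides neither $Q$ nor $R$. Hence $b=(P_1\cup Q)\,|\,(P_2\cup R)$, where $P_1,P_2$ are nonempty and partition $P$. Likewise $b'$ does not divide $P$. So one side of $b'$ contains $P$, and the other meets both $Q$ and $R$. Thus $b$ and $b'$ are incompatible, although both belong to $D$. ∎

**Lemma 6.5.** *Let $c$ be invisible from $E$. Let $T$ be fully resolved, with $c(T)\ne0$ and with $E$ opposite to $E_T$. Then there is a tree $T'$ with $c(T')\ne0$ and the same multiset of edge lengths as $T$, such that $E_{T'}\ne E_T$ and $E_{T'}\cap E=\varnothing$.*

*Proof.* Let the $j$th flip replace $b_j\in E_T$ by $a_j\in E$. For $i<j$, the edges $a_i$ and $b_j$ occur together in an intermediate topology. Hence
$$a_j\in N(b_j)\subseteq\{a_j,\dots,a_m\}. \tag{5}$$
In particular $E\cap E_T=\varnothing$. By Lem. 6.4, $P_E(T)$ is full-dimensional in $\Pi$.

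By (5), a linear functional with strictly decreasing coefficients on $a_1,\dots,a_m$ has a unique maximizer $v$ on $P_E(T)$. This vertex has coordinates $v_{a_j}=|b_j|_T^2>0$.

We claim that $v$ is also a vertex of $P_E(T')$ for some $T'\neq T$ with $c(T')\ne0$. Suppose not. Replace each shadow by its cone of feasible directions at $v$, taken to be empty if the shadow misses $v$. By scaling, the invisibility relation holds almost everywhere for these cones.

The cone $C$ belonging to $T$ is pointed and full-dimensional. Each other nonempty cone is invariant under translation by some vector $w_i\ne0$. Applying all the commuting operators $f(y)\mapsto f(y)-f(y-w_i)$ therefore removes every term except that of $C$.

Choose a linear functional $u$ that is positive on $C\setminus\{0\}$ and nonzero at every $w_i$. Integrating the remaining relation against $e^{-u}$ gives
$$c(T)\prod_i\bigl(1-e^{-u(w_i)}\bigr)\int_Ce^{-u(y)}\,dy=0 .$$
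The integral is finite and positive, and no other factor vanishes. This contradiction proves the claim.

A vertex of a Minkowski sum is a sum of vertices. So $v$ is obtained by placing the whole weight of each $b\in E_{T'}$ on a single edge $\psi(b)\in N(b)$. All $m$ coordinates of $v$ are positive and $|E_{T'}|\le m$, so $\psi$ is a bijection. Thus $T'$ and $T$ have the same multiset of lengths.

If $E_{T'}=E_T$, then (5) forces $\psi(b_j)=a_j$ for all $j$, which gives $T'=T$. Hence $E_{T'}\ne E_T$. Finally, $E_{T'}\cap E=\varnothing$ because $P_E(T')$ is nonempty. ∎

**Lemma 6.6.** *For $\lambda>0$, let $g_{X,T}(\lambda)$ be the minimum weight of a vertex cover of $G(X,T)$, where $a\in E_X$ has weight $\lambda|a|_X^2$ and $b\in E_T$ has weight $|b|_T^2/\lambda$. Then*
$$d(X,T)^2=\|X\|^2+\|T\|^2-2\sum_e|e|_X|e|_T+\int_0^\infty g_{X,T}(\lambda)\,\frac{d\lambda}{\lambda}. \tag{6}$$

*Proof.* Fix a valid support. By (P3), the part of any cover that lies in $A_l\cup B_l$ has weight at least $\min\{\lambda\|A_l\|^2,\|B_l\|^2/\lambda\}$.

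By (P1), the set $A_1\cup\dots\cup A_j\cup B_{j+1}\cup\dots\cup B_k$ is a cover for each $0\le j\le k$. By (P2), one of these covers attains all the lower bounds at once. So $g_{X,T}(\lambda)$ is the sum of these minima. Now use (1) and the identity
$$\int_0^\infty\min\{\lambda\alpha^2,\beta^2/\lambda\}\,\frac{d\lambda}\lambda=2\alpha\beta\qquad(\alpha,\beta\ge0). \tag{7}$$
∎

**Lemma 6.7.** *Let $h$ be a submodular function on the subsets of a finite set. Then*
$$\min_Sh(S)=\sum_{\mathcal C}(-1)^{|\mathcal C|-1}\max_{S\in\mathcal C}h(S),$$
*where $\mathcal C$ ranges over all nonempty chains of subsets.*

*Proof.* The chains are the simplices of the standard triangulation of the unit cube. The extension $\hat h$ of $h$ that is affine on each simplex is convex, by Lovász's theorem [11].

For $\theta\ge\min h$, the set $\{\hat h\le\theta\}$ is nonempty and convex. It deformation retracts onto the subcomplex spanned by the vertices with $h\le\theta$: shrink the barycentric weights of the other vertices to zero and renormalize. This subcomplex therefore has Euler characteristic $1$. For $\theta<\min h$ it is empty. Hence, for every $\theta$,
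$$\mathbf 1[\min h\le\theta]=\sum_{\mathcal C}(-1)^{|\mathcal C|-1}\,\mathbf 1\Bigl[\max_{\mathcal C}h\le\theta\Bigr].$$
Both sides are distribution functions of finitely supported signed measures. Comparing first moments gives the result. ∎

**Proof of Thm. 4.1.** Put $c=\mu-\tilde\mu$. By (2), the two Fréchet functions differ by a multiple of $\|X\|^2$ plus a constant. By Lem. 6.2, $c$ is invisible from every fully resolved topology.

Let $\mathcal F$ be the set of topologies of the unit trees $T$ that have the spectrum of $U$ and satisfy $c(T)\ne0$. It is nonempty, and its members are fully resolved.

First we show $|\mathcal F|\ge3$. Lem. 6.5 gives $|\mathcal F|\ge2$. If $\mathcal F=\{D,D'\}$, use Lem. 5.2 to choose $E$ opposite to $D$ and sharing an edge with $D'$. Lem. 6.5 then produces a third member.

Now suppose that $|\mathcal F|<2^{\lceil(r-2)/5\rceil}$.

*Step 1: isolate a topology.* Two distinct fully resolved topologies contain a pair of incompatible edges. So in any family with at least two members, some edge belongs to at least one member and to at most half of the members. Pass to the members containing that edge, and repeat.

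This yields $D\in\mathcal F$ and $S\subseteq D$ such that no other member of $\mathcal F$ contains $S$, with $|S|\le\log_2|\mathcal F|$. Since $|S|$ is an integer, $|S|<(r-2)/5$. Choose a unit tree $T$ with topology $D$, the spectrum of $U$, and $c(T)\ne0$.

*Step 2: collapse the branches.* By Lem. 5.4, some admissible quadruple $Z$ spans a subtree $H$ of $T$ that avoids $S$. Reduce each branch hanging from $H$ to a single leaf by repeatedly merging a cherry inside it. At each merge replace the current function $c$ by $c^*$, taking $s$ to be the squared length of that cherry's edge in the current tree.

No leaf of $Z$ is merged. At least five leaves, and hence at least two edges, always remain, so $0<s<\sigma$ at each step.

At every stage, the current function is invisible from each fully resolved topology whose cherries are contained in $Z$. This holds initially. Lem. 6.3 preserves it, because the new leaf $*$ is not in $Z$.

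*Step 3: apply the test.* Let $\hat T$ and $\hat c$ be the final tree and function, so that $\hat c(\hat T)=c(T)\ne0$. The quadruple $Z$ is still admissible in $\hat T$. Lem. 5.3 gives an opposite topology whose cherries are contained in $Z$, and $\hat c$ is invisible from it.

By Lem. 6.5, there is a tree $\hat T'$ with $\hat c(\hat T')\ne0$, with the same multiset of lengths as $\hat T$, and with a different topology. Restore the collapsed branches of $T$, with their lengths, in $\hat T'$. The resulting tree $T'$ has $c(T')\neq0$ and the spectrum of $U$.

The topology of $T'$ differs from $D$. It contains every edge of $T$ outside $H$, and therefore contains $S$. This contradicts the choice of $S$. ∎

**Proof of Cor. 4.2.** Part (a) follows from Thm. 4.1 and the first paragraph of Sec. 3.

For (b), a sample with the same Fréchet function has the same size $n$ and the same derivatives at the star tree, by (2). It contains a tree with the spectrum of $T^i$, since otherwise the ray masses would differ at exactly one unit tree of that spectrum, contrary to Thm. 4.1.

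The $n$ spectra are distinct, so the second sample has exactly one tree with each of them and no other trees. Within one spectrum the ray masses can now differ on at most two topologies. Since $\kappa_r\ge3$, they agree. The two trees of each spectrum therefore have the same direction and the same norm. ∎

**Proof of Cor. 4.3.** For $Y\in\mathcal T_\rho$, let $X+\alpha Y$ be the tree obtained by inserting $\alpha Y$ at $v$. It suffices to prove that, for each $T$ and as $\alpha\to0^+$,
$$d(X+\alpha Y,T)^2-d(X,T)^2=d(\alpha Y,T_v)^2-d(0,T_v)^2+O(\alpha^2). \tag{8}$$
In substance this is the localization in the analysis of local support pairs in [15]; see also [8, Sec. 3.2]. We derive it from (6).

Let $B$ be the set of edges of $T$ that are incompatible with some edge of $X$. Every other edge of $T$ that is incompatible with an edge of $Y$ belongs to $T_v$. The arcs of $G(X,T)$ and of $G(\alpha Y,T_v)$ form vertex-disjoint subgraphs of $G(X+\alpha Y,T)$. Also, adding $E_Y$ to a cover of $G(X,T)$ gives a cover of the whole graph. Therefore
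$$0\le g_{X+\alpha Y,T}(\lambda)-g_{X,T}(\lambda)-g_{\alpha Y,T_v}(\lambda)\le\lambda\alpha^2\|Y\|^2 .$$

For $\lambda$ above some $\lambda_0$ independent of $\alpha$, the set $B$ is a minimum cover of $G(X,T)$. Its union with a minimum cover of $G(\alpha Y,T_v)$ covers the whole graph, so the middle expression is then zero. Its integral against $d\lambda/\lambda$ is thus at most $\lambda_0\alpha^2\|Y\|^2$, and (6) gives (8). ∎

**Proof of Thm. 4.4.** Fix $X\in\mathcal T_r$, and let $T$ be fully resolved. For $S\subseteq E_T$, let $N[S]$ be the set of edges of $X$ that are equal to, or incompatible with, some member of $S$. Put
$$h_{T,\lambda}(S)=\lambda\|N[S]\|_X^2+\frac{\|T\|^2-\|S\|_T^2}{\lambda}.$$
This is a weighted coverage function plus a modular function, so it is submodular.

Its minimum is the minimum weight of a vertex cover of $G(X,T)$ after the two copies of each common edge have been joined by an arc. Each added arc is a separate component. Hence (6) and (7) give
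$$d(X,T)^2=\|X\|^2+\|T\|^2-4\sum_e|e|_X|e|_T+\int_0^\infty\min_Sh_{T,\lambda}(S)\,\frac{d\lambda}\lambda. \tag{9}$$

Since $T$ is fully resolved, $N[E_T]=E_X$. Thus $h_{T,\lambda}(E_T)=\lambda\|X\|^2$ does not depend on $T$.

Expand $\min h_{T,\lambda}$ by Lem. 6.7. The chain $\{E_T\}$ contributes $\lambda\|X\|^2$. Group the other chains by their largest member $S$ different from $E_T$. For fixed $X$ and $\lambda$, the contribution of each group is a function of $(T|_S,\|T\|)$ alone. Therefore the deck determines $\sum_i\min h_{T^i,\lambda}$ for every $\lambda$.

The entries of the deck with $S=\varnothing$ determine $n$ and $\sum_i\|T^i\|^2$. Since $m\ge2$, singletons are proper subsets, and their entries determine $\sum_i|e|_{T^i}$ for each $e$. Summing (9) over the sample shows that the deck determines $F(X)$. ∎

**Proof of Thm. 4.5.** In both parts the trees have numbered edges $b_1,\dots,b_m$ with lengths $\ell_1,\dots,\ell_m$, so they have a common norm. It suffices to give, for each $j$, a bijection between the two samples that changes only $b_j$. Indeed, every proper set of indices omits some $j$, and the bijection for that $j$ matches the corresponding contractions. The decks then agree, and Thm. 4.4 applies.

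For (a), exchange $\pi(j)$ and $\pi(j+1)$. This reverses the parity and changes only the $j$th edge. Distinct permutations give distinct topologies.

For (b), choose distinct $\ell_j$ with $\sum_j\ell_j^2=1$. Consider the fully resolved topologies all of whose sides are intervals in the cyclic order $0,1,\dots,r$. They correspond to the $\frac1r\binom{2r-2}{r-1}$ triangulations of an $(r+1)$-gon. They are the facets of a simplicial sphere, the boundary of the polytope dual to the associahedron [10].

An orientation of this sphere assigns a sign to each ordered facet $(b_1,\dots,b_m)$. The sign reverses when $b_j$ is replaced by the unique other edge that completes the remaining edges to a facet. Give $b_j$ length $\ell_j$, and form one sample from the positive ordered facets and one from the negative ones.

The replacement of $b_j$ is the required bijection. The samples are disjoint because the lengths are distinct, so that a tree determines the order of its edges. ∎

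## 7. Concluding remarks and research directions

For fully resolved data, the directional derivatives of the Fréchet function at the star tree determine the ray masses, unless exponentially many topologies share one spectrum. This supports their use for comparing samples. Thm. 4.5 marks a limit, since no statistic computed from the Fréchet function separates the even caterpillars from the odd ones.

We have determined $M(r)$ only up to the constant in the exponent, and we do not know whether the Catalan number in Thm. 4.5(b) is its exact value. The gap is wider if one counts trees instead of topologies. The least common size of two samples of fully resolved trees with equal Fréchet functions and different ray masses lies between $\kappa_r/2$ and $(r-1)!/2$.

Thm. 4.1 allows unresolved trees in the samples but does not recover them. Its proof also uses finite support. Extensions to unresolved trees and to continuous distributions remain open.

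Finally, our results concern exact identification. It would be useful to know how many evaluations of $F$, and at what precision, are needed to reconstruct a typical sample.

## References

1. A. Barvinok, *Integer Points in Polyhedra*, European Mathematical Society, 2008.
2. L. J. Billera, S. P. Holmes and K. Vogtmann, Geometry of the space of phylogenetic trees, *Adv. Appl. Math.* 27 (2001), 733–767.
3. H. Derksen and A. Fink, Valuative invariants for polymatroids, *Adv. Math.* 225 (2010), 1840–1892.
4. D. H. Díaz Martínez, C. H. Lee, P. T. Kim and W. Mio, Probing the geometry of data with diffusion Fréchet functions, arXiv:1605.04955.
5. D. Gale, A theorem on flows in networks, *Pacific J. Math.* 7 (1957), 1073–1082.
6. H. Hirai, A nonpositive curvature property of modular semilattices, *Geom. Dedicata* 214 (2021).
7. A. L. Koldobskii, Convolution equations in certain Banach spaces, *Proc. Amer. Math. Soc.* 111 (1991), 755–765.
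8. L. Lammers, T. M. W. Nye and S. F. Huckemann, Statistics for phylogenetic trees in the presence of stickiness, arXiv:2407.03977.
9. L. Lammers, D. T. Van, T. M. W. Nye and S. F. Huckemann, Types of stickiness in BHV phylogenetic tree spaces and their degree, arXiv:2304.05025.
10. C. W. Lee, The associahedron and triangulations of the $n$-gon, *European J. Combin.* 10 (1989), 551–560.
11. L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer, 1983, 235–257.
12. R. Lyons, Distance covariance in metric spaces, *Ann. Probab.* 41 (2013), 3284–3305.
13. E. Miller, M. Owen and J. S. Provan, Polyhedral computational geometry for averaging metric phylogenetic trees, *Adv. Appl. Math.* 68 (2015), 51–91.
14. M. Owen and J. S. Provan, A fast algorithm for computing geodesic distances in tree space, *IEEE/ACM Trans. Comput. Biol. Bioinform.* 8 (2011), 2–13.
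15. S. Skwerer, S. Provan and J. S. Marron, Relative optimality conditions and algorithms for treespace Fréchet means, *SIAM J. Optim.* 28 (2018); arXiv:1411.2923.
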